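# On the Identification and Optimal Estimation of the Ability Distribution in the Semiparametric Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a binary Rasch test reveals about an unrestricted ability distribution $G$. With infinitely many items, $G$ is known to be identified when the difficulties $\beta_j$ are conditionally iid. We show that, once the origin of the scale is fixed by $\beta_1=0$, every $G$ is identified if and only if $\sum_j e^{-|\beta_j|/2}=\infty$. For any finite or infinite test, the reciprocal of this sum is the exact order of the largest distance between observationally equivalent ability distributions, in the Wasserstein metric of the arcsine scale. For known difficulties, we determine the minimax risk in this metric up to universal constants, for every number of subjects and every test. For unknown difficulties, we give an estimator that is consistent whenever the series diverges and the numbers of subjects and items grow. It attains the minimax order when the difficulties are bounded and the average information of the first item is bounded away from zero.

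**Keywords:** Bayesian identification, Rasch model, identified set, minimax rate, Blaschke product, $K$-functional

## 1 Introduction

In the Rasch model (Rasch, 1960), the log-odds that subject $i$ solves item $j$ is the difference $\theta_i-\beta_j$ between an ability and a difficulty. In its semiparametric version the abilities are drawn from an unspecified distribution $G$, which is often the object of the assessment. With $n$ items, the law of the responses depends on $G$ only through the $n+1$ probabilities of the total score, so $G$ is not identified (Cressie and Holland, 1983; Lindsay et al., 1991).

San Martín, Jara, Rolin and Mouchart (2008, Theorem 3; see also San Martín et al., 2011) proved that an infinite test restores Bayesian identification, under a location restriction, if the difficulties are conditionally iid. They deduced that posterior expectations are consistent in an iterated limit. Their result leaves three questions open. Which tests identify $G$? How much ambiguity remains when a test does not identify it? How accurately can $G$ be estimated from $m$ subjects?

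Related work addresses parts of these questions. Lauritzen (2003) treats Rasch arrays with exchangeable rows and columns. Douglas (2001) and He (2024) prove asymptotic identifiability of nonparametric response curves. Cui and Xu (2026) bound the ambiguity of the item parameters in multidimensional models and obtain consistency, assuming bounded item parameters and a sub-Gaussian latent distribution.

Sharp rates for $G$ are available when all the difficulties are equal, so that the score is a binomial mixture. The minimax Wasserstein risk for the law of the success probability is then of order
$$m^{-1/2}+n^{-1}+(n\log m)^{-1/2}.\tag{1}$$
See Tian et al. (2017) and Vinayak et al. (2019) for restricted ranges of $n$, and Liu (2027, Section 3.1) for all ranges.

In this paper the difficulties form an arbitrary sequence with $\beta_1=0$. Theorem 1 replaces the iid hypothesis by a necessary and sufficient condition. Theorem 2 gives the exact order of the worst-case ambiguity for every test. Theorem 3 gives the minimax risk for every test with known difficulties and every sample size; equal difficulties yield the order (1). Theorem 4 treats unknown difficulties.

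Some of the ingredients are classical. The series in Theorem 1 is, after a change of variable, the one in Akhiezer's density theorem for rational functions with prescribed poles (Akhiezer, 1956; see also Borwein et al., 1994). The analytic fact behind that dichotomy is therefore not new, but it does not give the rates in Theorems 2 to 4. Estimation through Chebyshev moments follows Vinayak et al. (2019), Musco et al. (2025) and Liu (2027). With unequal difficulties these moments have in general no unbiased estimators. The main new step, Lemma 3, constructs nearly unbiased estimators of controlled size by averaging a rational interpolant over random subtests.

Section 2 introduces the model. Section 3 deals with identification, and Section 4 with consistency and rates. Section 5 applies the results to two families of tests, and Section 6 concludes. Complete proofs of the theorems are in the Appendix.

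## 2 The Semiparametric Rasch Model

### 2.1 Specification and Identification Concepts

Let $1\le n\le\infty$, let $\boldsymbol\beta=(\beta_j)_{j\le n}$ be real numbers, and let $G$ be a probability distribution on $\mathbb R$. Put
$$\Psi(t)=\frac{e^t}{1+e^t},\qquad p_j(\theta)=\Psi(\theta-\beta_j),\qquad q_j=1-p_j .$$
A subject has ability $\theta\sim G$. Given $\theta$, the responses are independent Bernoulli variables with means $p_j(\theta)$. We write $P_{\boldsymbol\beta,G}$ for the law of the response pattern. The data are $m$ independent patterns $\boldsymbol Y_i=(Y_{ij})_{j\le n}$.

A common translation of abilities and difficulties leaves $P_{\boldsymbol\beta,G}$ unchanged. Except in Corollaries 1 and 2, we fix the origin by $\beta_1=0$. The difficulties are then identified through Rasch's relation
$$e^{\beta_j}=\frac{P_{\boldsymbol\beta,G}(Y_{11}=1,\ Y_{1j}=0)}{P_{\boldsymbol\beta,G}(Y_{11}=0,\ Y_{1j}=1)},\qquad j\ge2.\tag{2}$$
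We call $G$ and $G'$ *observationally equivalent* if $P_{\boldsymbol\beta,G}=P_{\boldsymbol\beta,G'}$.

Under a prior on $(\boldsymbol\beta,G)$, the parameter is *b-identified* if it is almost surely equal to a measurable function of the sampling probabilities, that is, if it is a minimal sufficient parameter (Florens et al., 1990).

### 2.2 Distance between Ability Distributions

The map $x(\theta)=2\arctan e^{\theta/2}=2\arcsin\sqrt{\Psi(\theta)}$ sends $\mathbb R$ onto $(0,\pi)$. Identifying distributions with their distribution functions, define
$$d(G,G')=\int_{\mathbb R}\frac{|G(\theta)-G'(\theta)|}{2\cosh(\theta/2)}\,d\theta=\sup_{f\ 1\text{-Lipschitz}}\int f(x(\theta))\,(G-G')(d\theta).$$
This is the Wasserstein distance between the laws of $x(\theta)$. It is at most $\pi$ and metrizes weak convergence. We also use the average information of the first item,
$$\gamma(G)=\int\Psi(\theta)\Psi(-\theta)\,G(d\theta)\in(0,1/4].$$

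Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $1/\infty=0$.

### 2.3 A Functional of the Test

Let
$$\sigma_j=\frac1{\cosh(\beta_j/2)},\qquad\text{so that}\qquad e^{-|\beta_j|/2}\le\sigma_j\le2e^{-|\beta_j|/2}.$$
The Fisher information of item $j$ at $\theta=0$ is $\sigma_j^2/4$. For $L\ge1$, set
$$K(L)=\sup\Big\{\sum_j\tau_j\sigma_j:\ 0\le\tau_j\le1,\ \sum_j\tau_j^2\le L\Big\}.$$
We write $K_J(L)$ for the same quantity computed from a subset $J$ of the items. This is a form of the $K$-functional between $\ell^1$ and $\ell^2$ (Holmstedt, 1970; Montgomery-Smith, 1990). It increases from $K(1)=(\sum_j\sigma_j^2)^{1/2}\ge1$ to $\sum_j\sigma_j$. Rescaling $\tau$ shows that
$$K(L)\le K(L')\le\sqrt{L'/L}\,K(L),\qquad L\le L'.\tag{3}$$

Suppose that $L$ is an integer and $K=K(L)<\infty$. Let $J_L$ index the $\min(L,n)$ largest $\sigma_j$. Then
$$\sum_{j\in J_L}\sigma_j\le K,\qquad \sigma_j\le\frac KL\quad(j\notin J_L),\qquad\sum_{j\notin J_L}\sigma_j^2\le\frac{K^2}{L}.\tag{4}$$
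The first inequality follows by taking $\tau$ to be the indicator of $J_L$, and it implies the second. If the last sum were $s^2>K^2/L$, the vector with entries $\sqrt L\sigma_j/s$ outside $J_L$ and zero on $J_L$ would be admissible. This would give $K\ge\sqrt L\,s>K$, a contradiction.

Combining (4) with the Cauchy–Schwarz inequality gives Holmstedt's formula
$$K(L)\le\sum_{j\in J_L}\sigma_j+\Big(L\sum_{j\notin J_L}\sigma_j^2\Big)^{1/2}\le2K(L).\tag{5}$$

## 3 Identification of the Semiparametric Rasch Model

### 3.1 Identification with Infinitely Many Items

**Theorem 1** *Let $n=\infty$ and $\beta_1=0$, and consider the condition*
$$\sum_{j=1}^\infty e^{-|\beta_j|/2}=\infty.\tag{6}$$

*(i) If (6) holds, then $P_{\boldsymbol\beta,G}=P_{\boldsymbol\beta',G'}$ and $\beta_1'=0$ imply $(\boldsymbol\beta,G)=(\boldsymbol\beta',G')$.*

*(ii) Suppose that (6) fails, and that the absolutely continuous part of $G$ has a density $g$ with*
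$$\int_{\mathbb R}e^{-|\theta|/2}\log\min\{1,g(\theta)\}\,d\theta>-\infty.\tag{7}$$
*Then a continuum of distributions are observationally equivalent to $G$.*

Condition (7) is of the same type as Krein's condition in the moment problem. It holds for all normal, logistic and Student distributions and for all mixtures of normal distributions. Thus, when (6) fails, the usual ability distributions are among the unidentified ones. The proof is in Section C of the Appendix.

**Corollary 1** *Let $n=\infty$, and take any prior on $(\boldsymbol\beta,G)$ under which (6) holds almost surely. Suppose that one of the following is almost surely equal to a known constant: $\beta_1$, the mean of $G$, or the quantile $\inf\{t:G(t)\ge q\}$ for a given $q\in(0,1)$. Then $(\boldsymbol\beta,G)$ is b-identified by $\boldsymbol Y_1$.*

*Proof.* Condition (6) is translation invariant. By Theorem 1, two parameters that satisfy (6) and give the same law differ by a translation, and the location restriction forces it to be zero. Hence $(\boldsymbol\beta,G)\mapsto P_{\boldsymbol\beta,G}$ is injective on a Borel set of prior probability one. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A). ∎

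If the $\beta_j$ are conditionally iid, the terms of (6) are conditionally iid and positive, so (6) holds almost surely. Corollary 1 therefore contains Theorem 3 of San Martín et al. (2008). It requires no independence among the difficulties, or between them and $G$. Conversely, for any fixed $\boldsymbol\beta$ violating (6), a prior on two equivalent distributions shows that b-identification can fail.

**Remark 1** The earlier proof recovers each subject's ability from the proportion of correct answers. No argument that recovers individual abilities can cover all of (6). Indeed, suppose that $\sum_je^{-|\beta_j|}<\infty$. By the Borel–Cantelli lemma, a pattern differs from $(\mathbb 1\{\beta_j<0\})_j$ in finitely many places, and each such pattern has positive probability under every $\theta$. Abilities are then not recoverable, although (6) may still hold. The series $\sum_je^{-|\beta_j|}$ is the one that governs de Finetti representations of weighted binary sequences (Lauritzen, 1988; Barber et al., 2024).

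### 3.2 The Identified Set for Any Number of Items

**Theorem 2** *For every $1\le n\le\infty$ and every $\boldsymbol\beta$ with $\beta_1=0$,*
$$\frac{1}{10\sum_j\sigma_j}\ \le\ \sup\big\{d(G,G'):P_{\boldsymbol\beta,G}=P_{\boldsymbol\beta,G'}\big\}\ \le\ \frac{C}{\sum_j\sigma_j}.$$

The ambiguity about the population is thus governed by the sum of the square roots of the item informations. The usual standard error of an individual ability is governed by the square root of their sum, which can be much smaller.

The proof has three parts (see Sections A to C of the Appendix):

1. In the variable $\zeta=e^{ix(\theta)}$, each item corresponds to a Blaschke factor of the unit disc.
2. Rational interpolation shows that $P_{\boldsymbol\beta,G}$ determines $\int\cos kx(\theta)\,G(d\theta)$, up to an exponentially small error, for $k\le c\sum_j\sigma_j$.
3. The product of the Blaschke factors gives a perturbation that no response probability detects.

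## 4 Consistency and Rates of Estimation

### 4.1 Bayesian Consistency

**Corollary 2** *Under the assumptions of Corollary 1, let $m_k$ and $n_k$ be nondecreasing sequences of integers tending to infinity. For every prior-integrable $h$,*
$$E[h(\boldsymbol\beta,G)\mid Y_{ij}:i\le m_k,\ j\le n_k]\longrightarrow h(\boldsymbol\beta,G)$$
*almost surely and in $L^1$, under the joint law of parameters and observations.*

*Proof.* We use Doob's argument. By the strong law of large numbers, the probabilities under $P_{\boldsymbol\beta,G}$ of the countably many cylinder events are almost surely functions of the infinite array. By the proof of Corollary 1, so is $(\boldsymbol\beta,G)$. The martingale convergence theorem gives the result. ∎

### 4.2 The Minimax Risk with Known Difficulties

Put $\ell_m=1+\log m$.

**Theorem 3** *For all $m\ge1$, all $1\le n\le\infty$ and every known $\boldsymbol\beta$ with $\beta_1=0$,*
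$$c\Big\{\frac1{\sqrt m}+\frac1{K(\ell_m)}\Big\}\le\inf_{\widehat G}\sup_G E\,d(\widehat G,G)\le C\Big\{\frac1{\sqrt m}+\frac1{K(\ell_m)}\Big\}.$$
*The supremum is over all distributions on $\mathbb R$. The lower bound remains valid when it is restricted to $\gamma(G)\ge1/16$.*

By (5), roughly $\log m$ of the most informative items contribute through the sum of their $\sigma_j$, as in Theorem 2. The others contribute through their total Fisher information.

The proof, in Section D of the Appendix, rests on two constructions:

1. Item $j$ is included in a subtest with probability $\tau_j$, and the rational interpolant is averaged over subtests. The bias of the resulting statistic is controlled by $\sum_j\tau_j\sigma_j$, and its size by $\sum_j\tau_j^2$.
2. A perturbation is hidden from the most informative items by a Blaschke product, and from the remaining items by a singular inner factor.

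### 4.3 Estimation with Unknown Difficulties

**Theorem 4** *For $m\ge2$ and $1\le n\le\infty$ there is an estimator $\widetilde G$, depending only on the responses, with the following properties for every $G$ and every $\boldsymbol\beta$ with $\beta_1=0$.*

*(i) Let $J=\{1\}\cup\{j\le\min(n,m^2):e^{|\beta_j|}\le\gamma(G)\sqrt m\}$. Then*
$$E\,d(\widetilde G,G)\le C\Big\{m^{-1/5}+\frac1{K_J(\ell_m)}\Big\}.$$

*(ii) If $D=\sup_je^{|\beta_j|}\le\gamma(G)\sqrt m$, then*
$$E\,d(\widetilde G,G)\le C\Big\{\sqrt{\frac{D}{\gamma(G)\,m}}+\frac1{K(\ell_m)}\Big\}.$$

The proof is in Section E of the Appendix.

Fix $G$ and an infinite sequence $\boldsymbol\beta$, and administer its first $n$ items. For each $n_0$, we have $K_J(\ell_m)\ge\sum_{j\le n_0}\sigma_j$ once $m$ and $n$ are large. Under (6), therefore, $\widetilde G$ is consistent at every $G$ as $m,n\to\infty$, with no condition on their relative growth. If (6) fails, Theorem 1 shows that no estimator has this property.

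## 5 Applications

### 5.1 Bounded Difficulties

Suppose that $|\beta_j|\le A$ for all $j$ and that $\gamma(G)\ge\gamma_0$, where $A\geq 0$ and $0<\gamma_0\le1/16$ are fixed. Then $K(L)$ is of order $\min(n,\sqrt{nL})$. By Theorems 3 and 4(ii), the minimax risk has the order (1), with constants depending on $A$ and $\gamma_0$. This holds whether or not the difficulties are known, even when there are more items than subjects.

### 5.2 Increasingly Difficult Items

Let $n=\infty$ and $\beta_j=\lambda\log j$, so that $\sigma_j$ is of order $j^{-\lambda/2}$. Theorems 1 and 3 and formula (5) give the following orders as $m\to\infty$.

| Range of $\lambda$ | Every $G$ identified | Minimax risk, $\boldsymbol\beta$ known |
|---|---|---|
| $0\le\lambda\le1$ | yes | $m^{-1/2}$ |
| $1<\lambda<2$ | yes | $(\log m)^{-(1-\lambda/2)}$ |
| $\lambda=2$ | yes | $1/\log\log m$ |
| $\lambda>2$ | no | $1$ |

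In the two middle rows, $G$ can be estimated although no individual ability can be recovered. By Theorem 4(i), these two rates are also attained without knowledge of $\boldsymbol\beta$, uniformly over $\gamma(G)\ge\gamma_0$.

## 6 Concluding Remarks

The function $K$ describes both identification and estimation. Its limit at infinity decides whether every $G$ is identified and measures the worst-case ambiguity. Its value at $1+\log m$, together with the sampling error $m^{-1/2}$, gives the minimax risk of a calibrated test.

Two questions remain. For unknown difficulties of arbitrary size, we have not shown that the bound in Theorem 4(i) is always sharp. Also, the proofs use the rational form of the logistic curve, and they do not give the threshold for other links.

# Appendix

## A Notation and Standard Facts

Put
$$u=e^{\theta/2},\qquad\zeta=\frac{1+iu}{1-iu}=e^{ix(\theta)},\qquad a_j=e^{-\beta_j/2},\qquad r_j=\frac{1-a_j}{1+a_j},$$
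$$b_j(\zeta)=\frac{\zeta+r_j}{1+r_j\zeta}=\frac{1+ia_ju}{1-ia_ju}.$$
Since $\sigma_j=(1-r_j^2)/(1+r_j^2)$, we have $\sigma_j\le1-r_j^2\le2\sigma_j$. Also
$$p_j=\frac{a_j^2u^2}{1+a_j^2u^2}=\frac{2-b_j-1/b_j}{4}.$$

These formulas extend to complex $u$. The upper half-plane corresponds to $|\zeta|<1$. The map $u\mapsto-u$ corresponds to $\zeta\mapsto1/\zeta$, and $b_j(1/\zeta)=1/b_j(\zeta)$. With
$$h_j=\frac{2a_j\operatorname{Im}u}{1+a_j^2|u|^2}\in[-1,1],$$
we have $|1\pm ia_ju|^2=(1+a_j^2|u|^2)(1\mp h_j)$. Consequently
$$|b_j|=\sqrt{\frac{1-h_j}{1+h_j}},\qquad|p_j|+|q_j|=\frac{1+a_j^2|u|^2}{|1+a_j^2u^2|}=\frac1{\sqrt{1-h_j^2}}.\tag{8}$$
In particular,
$$|b_j|\,(|p_j|+|q_j|)=\frac1{1+h_j}\le1\qquad\text{for }|\zeta|\le1,\tag{9}$$
where removable singularities are filled in.

**Lemma 1** *A finite sum $U$ of independent Bernoulli variables, with variance $V$, has a log-concave probability function, and*
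$$c(1+V)^{-1/2}\le\max_sP(U=s)\le C(1+V)^{-1/2}.$$

*Proof.* Log-concavity follows from Newton's inequalities. By Chebyshev's inequality, at most $4\sqrt V+1$ integers carry probability at least $3/4$, which gives the lower bound. The upper bound follows from Fourier inversion and $|Ee^{i\alpha U}|\le\exp\{-2V\sin^2(\alpha/2)\}$. ∎

Let $\mu_k(G)=\int\cos kx(\theta)\,G(d\theta)$, and write $\|v\|_N^2=\sum_{k=1}^Nv_k^2/k^2$. The next lemma is the trigonometric form of the moment comparison of Musco et al. (2025).

**Lemma 2** *For $N\ge1$, $\ d(G,G')\le C/N+\sqrt2\,\|\mu(G)-\mu(G')\|_N$.*

*Proof.* Extend a 1-Lipschitz function $f$ on $[0,\pi]$ to an even $2\pi$-periodic function. Convolve it with Jackson's kernel, which is an even trigonometric probability density of degree at most $N$ with first absolute moment at most $C/N$. The result, $\sum_{k=0}^N\alpha_k\cos kx$, is 1-Lipschitz and within $C/N$ of $f$. Parseval's identity gives $\sum k^2\alpha_k^2\le2$, and the Cauchy–Schwarz inequality completes the proof. ∎

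## B Two Constructions

### B.1 Nearly Unbiased Statistics

For $n<\infty$, let $S$ be a subject's total score, and let $E_\theta$ denote expectation given the ability.

**Lemma 3** *Let $n<\infty$, $k\ge1$ and $\tau\in[0,1]^n$. There is a function $T:\{0,\dots,n\}\to\mathbb R$ such that*
$$\sup_\theta|E_\theta T(S)-\cos kx(\theta)|\le2^{k+1}\exp\Big(-\frac16\sum_j\tau_j\sigma_j\Big),\tag{10}$$
$$\max_s|T(s)|\le C\log(ek)\exp\Big(3\sum_j\tau_j^2\Big).\tag{11}$$

*Proof.* STEP 1: *Construction.* Define
$$M(\zeta,\xi)=\prod_{j=1}^n\{1-\tau_j+\tau_jb_j(\zeta)b_j(1/\xi)\},\qquad Q(\zeta)=\frac1{2\pi i}\oint_{|\xi|=\rho}\xi^k\,\frac{1-M(\zeta,\xi)}{\xi-\zeta}\,d\xi .$$
For $\tau\in\{0,1\}^n$, this is the Hermite–Walsh interpolation formula (Walsh, 1935).

The function $(1-M)\prod_j(1+r_j\zeta)$ is a polynomial in $\zeta$ of degree at most $n$. It vanishes at $\zeta=\xi$, and its coefficients are analytic in $\xi$ for $1\le|\xi|<\infty$. Its quotient by $\xi-\zeta$ is again a polynomial in $\zeta$ with such coefficients. Hence $Q$ does not depend on $\rho\ge1$, and $Q\prod_j(1+r_j\zeta)$ is a polynomial of degree at most $n$.

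Since $1+r_j\zeta=(1+r_j)(1-ia_ju)/(1-iu)$, the function $Q$ is a polynomial in $u$ of degree at most $n$ divided by $\prod_j(1-ia_ju)$. Its even part in $u$ therefore has the form
$$R=\frac{Q(\zeta)+Q(1/\zeta)}2=\frac{A(u^2)}{Z(u^2)},$$
where
$$Z(t)=\prod_j(1+a_j^2t)=\sum_{s=0}^nZ_st^s,\qquad A(t)=\sum_{s=0}^nA_st^s .$$
For $t=e^\theta$ we have $P_\theta(S=s)=Z_st^s/Z(t)$. Set $T(s)=\operatorname{Re}A_s/Z_s$. Then $E_\theta T(S)=\operatorname{Re}R$.

STEP 2: *Bias.* Let $|\zeta|=1$ and $\rho=2$. For $|v|=1/2$,
$$1-|b_j(v)|^2=\frac{(1-r_j^2)(1-|v|^2)}{|1+r_jv|^2}\ge\frac{\sigma_j}3 .$$
Thus $|b_j(1/\xi)|\le1-\sigma_j/6$ and $|M|\le\exp(-\sum_j\tau_j\sigma_j/6)$. By Cauchy's formula,
$$|Q(\zeta)-\zeta^k|=\Big|\frac1{2\pi}\oint_{|\xi|=2}\frac{\xi^kM(\zeta,\xi)}{\xi-\zeta}\,d\xi\Big|\le2^{k+1}\exp\Big(-\frac16\sum_j\tau_j\sigma_j\Big).$$
Applying this at $\zeta$ and at $1/\zeta$ gives (10).

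STEP 3: *Growth at complex arguments.* Let $u=\sqrt t\,e^{i\alpha/2}$ with $t=e^\theta$ and $|\alpha|<\pi$. Choose $\rho\in\{1,1+2/k\}$ such that $|\rho-|\zeta||\ge1/k$. On $|\xi|=\rho$ we have $|\xi|^k\le e^2$ and $|b_j(1/\xi)|\le1$. Moreover, $|\xi-\zeta|$ is at least $1/k$, and at least $c$ times the angle between $\xi$ and $\zeta$. Hence $\oint|d\xi|/|\xi-\zeta|\le C\log(ek)$.

The same argument applies at $1/\zeta$, so (8) gives
$$|R|\le C\log(ek)\prod_j\Big\{1-\tau_j+\tau_j\sqrt{\frac{1+|h_j|}{1-|h_j|}}\Big\}.$$
Multiplying by $|Z(u^2)|/Z(t)=\prod_j(1-h_j^2)^{1/2}$, we obtain
$$\frac{|A(te^{i\alpha})|}{Z(t)}\le C\log(ek)\prod_j\Big\{(1-\tau_j)\sqrt{1-h_j^2}+\tau_j(1+|h_j|)\Big\}.$$
For $\tau,h\in[0,1]$,
$$(1-\tau)\sqrt{1-h^2}+\tau(1+h)\le1+\tfrac32\tau h-\tfrac12h^2\le\exp(3\tau^2-h^2/4).$$
Also $h_j^2=4p_j(\theta)q_j(\theta)\sin^2(\alpha/2)$. With $V=\operatorname{Var}_\theta S$, it follows that
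$$\frac{|A(te^{i\alpha})|}{Z(t)}\le C\log(ek)\exp\Big(3\sum_j\tau_j^2\Big)\,e^{-V\alpha^2/\pi^2}.\tag{12}$$

STEP 4: *Size of the statistic.* Cauchy's coefficient formula and (12) give, for every $s$ and $\theta$,
$$|T(s)|\,P_\theta(S=s)\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|A(te^{i\alpha})|}{Z(t)}\,d\alpha\le\frac{C\log(ek)\exp(3\sum_j\tau_j^2)}{\sqrt{1+V}} .$$
The sequence $Z_0,\dots,Z_n$ is positive and log-concave. For each $s$ we can therefore choose $\theta$ so that $s$ is a mode of $S$. Lemma 1 then gives $P_\theta(S=s)\ge c(1+V)^{-1/2}$, and (11) follows. ∎

We shall use the following consequence of (10):
$$\text{if }\kappa=\sum_j\tau_j\sigma_j\text{ and }k\le\kappa/12,\text{ the bias is at most }2e^{-\kappa/12}.\tag{13}$$

### B.2 A Separated Pair of Distributions

Let $\nu$ be the distribution under which $x(\theta)$ is uniform on $(0,\pi)$. Its density is $\{2\pi\cosh(\theta/2)\}^{-1}\le1$. Let $\mathcal H$ be the class of bounded analytic functions on the unit disc with real Taylor coefficients. Their boundary values satisfy
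$$\int\operatorname{Re}F\,d\nu=\frac1{2\pi}\int_{-\pi}^\pi F(e^{ix})\,dx=F(0),\qquad F\in\mathcal H.\tag{14}$$

Take $\omega\ge0$ and a set $J$ of items with $\sum_{j\in J}\sigma_j<\infty$. Let $B_J=\prod_{j\in J}(\pm b_j)$, with the minus sign when $r_j<0$. This Blaschke product converges because $1-|r_j|\le2\sigma_j$. Its zeros are real, so it extends analytically across the unit circle away from $\pm1$ (Garnett, 1981, Chapter II). Put
$$z=i\,\frac{1+\zeta^2}{1-\zeta^2}=\frac{u-1/u}2,\qquad\Theta=\zeta^2B_J(\zeta)\,e^{i\omega z},\qquad dG_\pm=(1\pm\operatorname{Re}\Theta)\,d\nu .$$
Then $\Theta\in\mathcal H$, $|\Theta|\le1$ and $\Theta(0)=0$. By (14), $G_+$ and $G_-$ are probability distributions.

**Lemma 4** *These distributions satisfy $\gamma(G_\pm)\ge1/16$ and*
$$d(G_+,G_-)\ge\frac1{2\,(3+2\sum_{j\in J}\sigma_j+\omega)} .$$

*Proof.* For $0<x<\pi$ we have $z=-\cot x$ and $\Theta(e^{ix})=e^{i\Phi(x)}$, where
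$$0<\Phi'(x)=2+\sum_{j\in J}\frac{1-r_j^2}{|1+r_je^{ix}|^2}+\frac\omega{\sin^2x}\le\frac{2+2\sum_{j\in J}\sigma_j+\omega}{\sin^2x}.$$
Here we used $|1+re^{ix}|\ge\sin x$ for real $r$. Hence $f(x)=\sin^2x\,\cos\Phi(x)$ has Lipschitz constant at most $3+2\sum_{j\in J}\sigma_j+\omega$.

On the circle, $\sin^2x=-(1-\zeta^2)^2/(4\zeta^2)$. Thus $\Theta^2\sin^2x$ belongs to $\mathcal H$ and vanishes at the origin. By (14),
$$\int f\,d(G_+-G_-)=\int\sin^2x\,(1+\operatorname{Re}\Theta^2)\,d\nu=\frac12,$$
which gives the bound on $d$.

Finally, $\Psi(\theta)\Psi(-\theta)=\frac14\sin^2x$, and $\Theta\sin^2x\in\mathcal H$ has modulus at most $1/4$ at the origin. Therefore $\gamma(G_\pm)\ge\frac18-\frac1{16}$. ∎

## C Proof of Theorems 1 and 2

STEP 1: *The upper bound in Theorem 2, and Theorem 1(i).* Let $P_{\boldsymbol\beta,G}=P_{\boldsymbol\beta,G'}$. Take a finite $n'\le n$ and put $\kappa=\sum_{j\le n'}\sigma_j$.

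If $\kappa\ge12$, apply Lemma 3 to the first $n'$ items with all $\tau_j=1$. By (13),
$$|\mu_k(G)-\mu_k(G')|\le4e^{-\kappa/12},\qquad k\le N=\lfloor\kappa/12\rfloor .$$
Lemma 2 gives $d(G,G')\le C/\kappa$. The same bound holds for $\kappa<12$ because $d\le\pi$. Letting $n'$ increase to $n$ proves the upper bound. Together with (2), this proves Theorem 1(i).

STEP 2: *The lower bound in Theorem 2.* We may assume that $\sum_j\sigma_j<\infty$. Use Section B.2 with $J$ the set of all items and $\omega=0$.

For a pattern $y$ on finitely many items, let $\pi_y=\prod_jp_j^{y_j}q_j^{1-y_j}$. It is a rational function of $\zeta$ with real coefficients, and it is real on the circle. By (9), $B_J\pi_y\in\mathcal H$. Hence (14) gives
$$\int\pi_y\operatorname{Re}(\Theta F)\,d\nu=0\qquad\text{for all }F\in\mathcal H.\tag{15}$$
Taking $F=1$ shows that $G_+$ and $G_-$ are observationally equivalent. Since $\sum_j\sigma_j\ge1$, Lemma 4 gives the lower bound.

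STEP 3: *Theorem 1(ii).* Keep the function $\Theta$ of Step 2. By (7), $\log\min(1,g)$ is integrable with respect to $\nu$. There is therefore an outer function $O$ with $O(0)>0$ and
$$|O(e^{\pm ix(\theta)})|=\min\{1,g(\theta)\}\quad\text{almost everywhere}$$
(Garnett, 1981, Chapter II). By symmetry, $O\in\mathcal H$.

For $|t|\le1$, set $dG_t=dG+t\operatorname{Re}(\Theta O)\,d\nu$. The perturbation has total mass zero by (14), and its Lebesgue density is at most $g$ in absolute value. So $G_t$ is a probability distribution, and by (15) it is equivalent to $G$.

The function $\Theta O$ is bounded, analytic and not identically zero, and it vanishes at the origin. Its real part therefore cannot vanish almost everywhere on the circle. That real part is even in $x$, so the $G_t$ are distinct. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

We prove a version that tolerates an error in the law of the scores, for use in Section E.

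**Lemma 5** *Given $n<\infty$, $m\ge1$ and $\boldsymbol\beta$ with $\beta_1=0$, there is an estimator $\widehat G=\widehat G(S_1,\dots,S_m)$ with the following property. If the $S_i$ are iid on $\{0,\dots,n\}$, with a law within total variation distance $\eta$ of the score law under $(\boldsymbol\beta,G)$, then*
$$E\,d(\widehat G,G)\le\frac C{K(\ell_m)}+C\,(m^{-1/2}+\eta)\Big(1+\frac{m^{1/5}}{K(\ell_m)}\Big).$$

*Proof.* Put $L=1+(\log m)/100$, $\kappa=K(L)$ and $\kappa_0=K(1)$. By (3), $\kappa\ge K(\ell_m)/10$ and $\kappa_0\ge\kappa/\sqrt L$. If $\kappa<12$, any estimator will do. Otherwise let $N=\lfloor\kappa/12\rfloor$.

We first choose statistics $T_1,\dots,T_N$ from Lemma 3, each with bias at most $C/\kappa$, such that
$$H:=\Big(\sum_{k=1}^Nk^{-2}\max_s|T_k(s)|^2\Big)^{1/2}\le C\Big(1+\frac{m^{1/5}}\kappa\Big).\tag{16}$$

Suppose that $\kappa\le m^{1/8}$. For every $k$, use a vector $\tau$ attaining $K(L)$. The bias bound follows from (13), and (11) gives $H\le Cm^{0.03}\le Cm^{1/5}/\kappa$.

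Suppose that $\kappa>m^{1/8}$. Then $\sqrt L\le C\kappa^{1/10}$, so $\kappa_0\ge c\kappa^{9/10}\ge cm^{1/9}$. Use a vector attaining $K(1)$ when $k\le\kappa_0/12$, and one attaining $K(L)$ otherwise. By (13), all the biases are at most $2e^{-\kappa_0/12}\le C/\kappa$. By (11),
$$H^2\le C+Cm^{0.06}\sum_{k>\kappa_0/12}\frac{\log^2(ek)}{k^2}\le C+Cm^{0.06}\kappa_0^{-3/4}\le C .$$
This proves (16).

Now set $\widehat\mu_k=m^{-1}\sum_iT_k(S_i)$. Adding the sampling error, the error in the score law and the bias gives
$$E\|\widehat\mu-\mu(G)\|_N\le(m^{-1/2}+2\eta)H+C/\kappa .$$
Choose a distribution $\widehat G$ that minimizes $\|\widehat\mu-\mu(\widehat G)\|_N$ to within $1/N$. The data take finitely many values, so this choice is measurable. Then
$$\|\mu(\widehat G)-\mu(G)\|_N\le2\|\widehat\mu-\mu(G)\|_N+1/N,$$
and Lemma 2 completes the proof. ∎

For $n<\infty$, the upper bound in Theorem 3 is the case $\eta=0$. For $n=\infty$, apply it to a finite initial segment $J$ with $K_J(\ell_m)\ge\min\{K(\ell_m)/2,\sqrt m\}$.

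### D.2 Lower Bound

We use Le Cam's two-point inequality. For any $G_+$ and $G_-$, the maximal risk of an estimator is at least
$$\tfrac12\,d(G_+,G_-)\big\{1-\mathrm{TV}(P_{\boldsymbol\beta,G_+}^{\otimes m},P_{\boldsymbol\beta,G_-}^{\otimes m})\big\}.\tag{17}$$

STEP 1: *The term $m^{-1/2}$.* Consider the two distributions on $\{-1,1\}$ that give the point $1$ the masses $\frac12\pm\frac1{8\sqrt m}$. They satisfy $\gamma>1/16$, and their distance is $cm^{-1/2}$. By Pinsker's inequality, the total variation in (17) is at most $1/2$, even if the abilities are observed. This gives the lower bound $cm^{-1/2}$.

STEP 2: *The pair for the second term.* We may assume that $K(\ell_m)<\infty$. Let $L=\lceil\ell_m\rceil$ and $K=K(L)\le\sqrt2K(\ell_m)$. Use Section B.2 with $J=J_L$ and $\omega=9K$. By (4) and Lemma 4,
$$d(G_+,G_-)\ge\frac1{28K},\qquad\gamma(G_\pm)\ge\frac1{16}.$$
It suffices to prove that
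$$\mathrm{TV}(P_{\boldsymbol\beta,G_+},P_{\boldsymbol\beta,G_-})\le e^{-2L},\tag{18}$$
because the total variation in (17) is then at most $me^{-2L}\le e^{-2}$.

STEP 3: *A bound in a strip.* Let $\varphi$ be a real function of finitely many responses, including those in $J$, with $|\varphi|\le1$. Put
$$F(\zeta)=B_J(\zeta)\sum_y\varphi(y)\pi_y(\zeta),\qquad v=\frac L{4K}.$$
Suppose that $|\zeta|\le1$, $\zeta\ne\pm1$ and $\operatorname{Im}z\le v$. Since $\operatorname{Im}z=\frac12(1+|u|^{-2})\operatorname{Im}u$,
$$0\le h_j=\frac{4a_j\operatorname{Im}z}{(1+a_j^2|u|^2)(1+|u|^{-2})}\le\frac{4a_jv}{1+a_j^2}=2\sigma_jv .$$
By (4), $h_j\le1/2$ for $j\notin J$, and $\sum_{j\notin J}h_j^2\le L/4$. Using (9) for the items in $J$ and (8) for the others, we get
$$|F(\zeta)|\le\prod_{j\notin J}(1-h_j^2)^{-1/2}\le\exp\Big(\sum_{j\notin J}h_j^2\Big)\le e^{L/4}.$$
The function $\{F(\zeta)+F(-\zeta)\}/2$ is rational in $\zeta^2=(z-i)/(z+i)$; call it $F_0(z)$. It is bounded by $e^{L/4}$ on the strip $0\le\operatorname{Im}z\le v$, and so has no poles there.

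STEP 4: *Shifting the contour.* By symmetry and the substitution $z=-\cot x$,
$$\int E_\theta\varphi\;d(G_+-G_-)=\frac1\pi\int_{-\pi}^\pi F(\zeta)\,\zeta^2e^{i\omega z}\,dx=\frac2\pi\int_{\mathbb R}\frac{F_0(z)e^{i\omega z}}{(z+i)^2}\,dz .$$
The last integrand is analytic in the strip and is $O(|z|^{-2})$ there. Moving the line of integration to $\operatorname{Im}z=v$ bounds the modulus of this expression by
$$2e^{L/4-\omega v}=2e^{-2L}.$$
Functions of finitely many responses determine the total variation distance, so (18) follows. ∎

## E Proof of Theorem 4

### E.1 Perturbing the Difficulties

An error in the difficulties can be largely absorbed by a small change of ability. The bound below does not grow with $n$.

**Lemma 6** *Let $n<\infty$ and $\beta_j'=\beta_j+\Delta_j$, with $\max_j|\Delta_j|\le1$. Given $\theta$, let $\theta'$ solve $\sum_j\Psi(\theta'-\beta_j')=\sum_jp_j(\theta)$. Then $|\theta'-\theta|$, and the total variation distance between the score laws at $(\boldsymbol\beta,\theta)$ and $(\boldsymbol\beta',\theta')$, are both at most*
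$$C\sum_jw_j(\theta)|\Delta_j|,\qquad\text{where }w_j=\frac{p_jq_j}{\sum_lp_lq_l}.$$

*Proof.* For $0\le t\le1$, use the difficulties $\beta_j+t\Delta_j$ and the ability $\theta_t$ that keeps the mean score constant. In this proof $p_j$, $w_j$ and $V=\sum_jp_jq_j$ are evaluated along this path, and a dot denotes $d/dt$. Implicit differentiation gives
$$\dot\theta_t=\sum_jw_j\Delta_j,\qquad\dot p_j=p_jq_j(\dot\theta_t-\Delta_j),$$
so that
$$\sum_j\dot p_j=0,\qquad\sum_j|\dot p_j|\le2V\sum_jw_j|\Delta_j| .$$
Each log-odds moves by at most $2$, and $\log\{\Psi(1-\Psi)\}$ is 1-Lipschitz. Hence each $w_j$ stays within a factor $e^4$ of its initial value. This proves the bound on $|\theta'-\theta|$.

Let $f:\mathbb Z\to[-1,1]$, let $\nabla f(s)=f(s+1)-f(s)$, and let $S^{(j)}$ be the score without item $j$. We have $E\nabla f(S)=E\nabla f(S^{(j)})+p_jE\nabla^2f(S^{(j)})$. Since $\sum_j\dot p_j=0$,
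$$\frac d{dt}Ef(S)=\sum_j\dot p_j\,E\nabla f(S^{(j)})=-\sum_j\dot p_j\,p_j\,E\nabla^2f(S^{(j)}).$$

We now use a smoothing device familiar from Poisson approximation (see Barbour and Xia, 1999). Split $S^{(j)}$ into two independent Bernoulli sums, each of variance at least $V/2-1/4$. By unimodality and Lemma 1, the first difference of the probability function of each sum has $\ell^1$ norm at most $C(1+V)^{-1/2}$. Summing by parts once in each variable gives $|E\nabla^2f(S^{(j)})|\le C/(1+V)$.

Thus $|\frac d{dt}Ef(S)|\le C\sum_jw_j|\Delta_j|$. Integrating over $t$ completes the proof. ∎

### E.2 The Estimator and Its Risk

STEP 1: *Construction.* Use the first $\lfloor m/2\rfloor\ge m/3$ subjects for calibration. For $2\le j\le\min(n,m^2)$, let $N_j^{10}$ and $N_j^{01}$ count those with $(Y_{i1},Y_{ij})$ equal to $(1,0)$ and $(0,1)$, respectively.

Let $\widehat J$ consist of item 1 and the items for which both counts are at least $\sqrt m/8$. Set $\widehat\beta_1=0$, and $\widehat\beta_j=\log(N_j^{10}/N_j^{01})$ for the other items in $\widehat J$. Define $\widetilde G$ as the estimator of Lemma 5 for the difficulties $(\widehat\beta_j)_{j\in\widehat J}$, applied to the scores of the remaining subjects on $\widehat J$.

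STEP 2: *Accuracy of the calibration.* By (2), $EN_j^{10}/EN_j^{01}=e^{\beta_j}$. Since $\log\Psi$ is 1-Lipschitz,
$$\min(EN_j^{10},EN_j^{01})\ge\tfrac13\,m\,\gamma(G)\,e^{-|\beta_j|}.\tag{19}$$
Let $\mathcal E$ be the event that each of the counts $N$ satisfies the applicable condition:

- if $EN\ge\sqrt m/16$, then $|\log(N/EN)|\le m^{-1/5}/2$;
- if $EN<\sqrt m/16$, then $N<\sqrt m/8$.

Chernoff's bounds for binomial variables give
$$P(\mathcal E^c)\le4m^2\exp(-cm^{1/10})\le Cm^{-1/2}.$$
On $\mathcal E$, the errors $\Delta_j=\widehat\beta_j-\beta_j$ satisfy $|\Delta_j|\le m^{-1/5}$ for $j\in\widehat J$. Also $J\subset\widehat J$ on $\mathcal E$, by (19) and $e^{-1/2}/3>1/8$.

STEP 3: *Part (i).* Condition on calibration data in $\mathcal E$, and apply Lemma 6 to the items in $\widehat J$. Let $G'$ be the image of $G$ under the continuous map $\theta\mapsto\theta'$, and put
$$\eta=\sum_{j\in\widehat J}|\Delta_j|\int w_j\,dG\le m^{-1/5}.$$
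Then $d(G,G')\le C\eta$, and the true score law is within $C\eta$ of the score law under $(\widehat{\boldsymbol\beta},G')$.

Replacing $\beta_j$ by $\widehat\beta_j$ changes $\sigma_j$ by a factor at most $e^{1/2}$. Lemma 5 with target $G'$, inequality (3) and the triangle inequality therefore bound the conditional risk by
$$C\Big\{\frac1{K_J(\ell_m)}+m^{-1/2}+\eta\Big\}.\tag{20}$$
Since $d\le\pi$, the event $\mathcal E^c$ contributes at most $Cm^{-1/2}$. This proves (i).

STEP 4: *Part (ii).* Now $J$ contains every $j\le\min(n,m^2)$. On $\mathcal E$ we thus have $\widehat J=J$, so the weights $\int w_j\,dG$ are nonrandom and sum to one.

On $\mathcal E$, each count satisfies $|\log(N/EN)|\le2|N/EN-1|$. Moreover, $E|N/EN-1|\le(EN)^{-1/2}$. By (19),
$$E[\eta\,\mathbb 1_{\mathcal E}]\le C\sqrt{\frac D{\gamma(G)\,m}} .$$
If $n\le m^2$, then $K_J=K$. If $n>m^2$, then $K_J(\ell_m)\ge K_J(1)\ge m/\sqrt D\ge\sqrt m$. In both cases, averaging (20) and adding the contribution of $\mathcal E^c$ proves (ii). ∎
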